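# BEST POSSIBLE UNIFORM RATES FOR REGRESSION FUNCTION ESTIMATORS UNDER AN UNCONDITIONAL MOMENT CONDITION

Claude

*Autonomous unpublished manuscript*

Härdle and Luckhaus (1984) proved that kernel M-smoothers with bandwidth $h$ converge uniformly at rate $r$ if, among other conditions, the score $\psi$ has bounded conditional $k$th moments and $nh^{1+2/(k-1)}r^2\to\infty$. We lower $2/(k-1)$ to $2/k$ and require only an unconditional $k$th moment. Under this moment condition no estimator improves on $2/k$ when $\psi$ is odd, unbounded and of eventually bounded derivative. For power scores steeper than linear the best exponent is also determined. For the conditional mean, with uniform design and $k>2$, we find the exact minimax constant for every modulus of continuity, at confidence levels tending slowly to one. In that setting, not knowing the modulus costs exactly as much as doubling the noise level.

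**1. Introduction.** We observe independent pairs $(X_i,Y_i)$, $1\le i\le n$, with $X_i\in I=[0,1]$. Either the pairs are identically distributed (stochastic design) or the $X_i$ are given numbers (fixed design). Write $E_x$ for expectation given $X=x$. A nondecreasing score $\psi$ defines a regression curve $m$ through

$$E_x\psi(Y-m(x))=0. \tag{1.1}$$

Härdle and Luckhaus (1984) estimate $m(x)$ by a root $\theta=m_n(x)$ of

$$\sum_{i=1}^n\alpha_i(x)\psi(Y_i-\theta)=0. \tag{1.2}$$

By a root we mean any point such that the sum is nonnegative to its left and nonpositive to its right. With the design points in increasing order, the weights are

$$\alpha_i(x)=\frac1{nh}K\Big(\frac{x-X_i}h\Big)\qquad\text{or}\qquad \alpha_i(x)=\frac1h\int_{s_{i-1}}^{s_i}K\Big(\frac{x-u}h\Big)du, \tag{1.3}$$

where $s_0=0$, $s_n=1$, and the other $s_i\in[X_i,X_{i+1}]$ depend only on the design. Let $\|\cdot\|$ be the supremum norm on $I$. The property of interest is

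$$\text{(UC)}\qquad \|m_n-m\|=O_p(r),\qquad r=r_n .$$

For scores with bounded conditional $k$th moments, the main bandwidth condition of Härdle and Luckhaus is

$$nh^{1+2/(k-1)}r^{2+2/(k-1)}\to\infty. \tag{1.4}$$

They reduce the power of $r$ to 2 under their additional assumption (A6), an upper bound on the slope of the mean score. The powers of $h$ come from summing Whittle's (1960) moment inequality over a mesh.

For the conditional mean, truncation arguments replace the extra power of $h$ by a logarithm when enough moments exist, and give the optimal rate of Stone (1982). See Mack and Silverman (1982), Härdle, Janssen and Serfling (1988), Einmahl and Mason (2005), Hansen (2008) and, for series estimators, Chen and Christensen (2015). These results bound the conditional variance uniformly in $x$.

A sum of moments over a mesh, however, involves only the *average* of the conditional moments. This suggests that a condition like (1.4) is the correct one when only an unconditional moment is finite. We show that this is so. The sharp condition is

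$$\liminf nh^{1+\gamma}r^2>0, \tag{1.5}$$

where $\gamma=2/k$ suffices for every $\psi$, and the best $\gamma$ depends on the growth of $\psi$. For curves of Hölder exponent $\beta\le1$, (1.5) gives the rate $n^{-\beta/(2\beta+1+\gamma)}$. In the following examples, under the assumptions of Section 2, this rate is attained by (1.2), and in the stochastic design no estimator has a better one.

EXAMPLE 1. Let $\psi(u)=u$, so that the moment condition is $E|Y-m(X)|^k<\infty$. Then $\gamma=2/k$. For $k=2$ the corresponding stochastic error $(nh^2)^{-1/2}$ is the one obtained by Fourier inversion in Schuster and Yakowitz (1979) and Bierens (1983). These are the closest earlier upper bounds known to us. Our lower bound shows that their order cannot be improved if only $EY^2<\infty$ is assumed.

EXAMPLE 2. Let $\psi(u)=|u|^\kappa\operatorname{sgn}u$ with $0<\kappa<1$. Härdle and Luckhaus use this family to pass from the mean to the median. Again $\gamma=2/k$, however small $\kappa$ is. The same holds for $\psi(u)=\log(1+|u|)\operatorname{sgn}u$.

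EXAMPLE 3. For $\psi(u)=|u|^\kappa\operatorname{sgn}u$ with $\kappa>1$, large errors also steepen the estimating equation, and
$$\gamma=\frac{\kappa+1}{\kappa(k-1)+1}.$$
For $\psi=\sinh$ one has $\gamma=1/(k-1)$.

In Example 1, with uniform design and $k>2$, we also obtain exact constants at confidence levels tending slowly to one. For Gaussian errors of constant variance, Korostelev (1993) found the constant for the supremum norm, and Donoho (1994) identified it with a problem of optimal recovery in $L_2$. Here $L_2$ is replaced by $L_p$ with $p=2k/(k+2)$, and Korostelev's kernel $(1-|u|^\beta)_+$ is replaced by

$$K(u)\propto(1-|u|^\beta)_+^{(k-2)/(k+2)}. \tag{1.6}$$

Our criterion is related to the large deviation criterion of Korostelev (1996). Recent minimax results for heavy-tailed regression, such as Li and Neykov (2026) for integrated loss and Im and Kurisu (2026) for pointwise loss, concern different risks.

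Theorem 1 gives the upper bound and Theorem 2 the lower bound. Theorems 3 and 4 give the exact constants for known and unknown smoothness.

**2. Results.** Put $N_i=Y_i-m(X_i)$ and $\omega_m(\delta)=\sup_{|x-x'|\le\delta}|m(x)-m(x')|$. Let $k\ge2$ and $0\le\nu\le1$ be real numbers, and set

$$\gamma=\frac{2-\nu}{k-\nu}\in\Big[\frac1{k-1},\frac2k\Big].$$

The assumptions are as follows.

(A1) $K$ is continuous, nonnegative and of bounded variation. It vanishes outside $[-A,A]$ and has mass $1/2$ on each side of the origin.

(A2) $\psi:\mathbb R\to\mathbb R$ is nondecreasing, and (1.1) holds for $x\in I$.

(A3) For some $c_0,c_1>0$, $|E_x\psi(Y-m(x)+s)|\ge c_0|s|$ whenever $x\in I$ and $|s|\le c_1$.

(A4′,k) $n^{-1}\sum_iE\Psi_i^k\le M$, where $\Psi_i=\max\{|\psi(N_i-c_1)|,|\psi(N_i+c_1)|\}$.

(A5) For some $a>0$, the stochastic design has density at least $a$ on $I$, or the fixed design leaves no gap in $I$ longer than $1/(an)$.

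(G,ν) For some $C_1$, $|\psi(u+s)|^\nu\le C_1\{1+|\psi(u+s)-\psi(u)|/|s|\}$ for all $u$ and $0<|s|\le c_1$.

(H,ν) $\psi$ is odd and unbounded. On some half-line $[u_0,\infty)$ it is differentiable with $\psi'\le C_2\psi^\nu$.

The essential change from Härdle and Luckhaus is (A4′,k), which has an average over $x$ where they have a supremum. Our lower bounds concern this averaged condition. They do not apply to classes with a common bound on the conditional moments.

Condition (G,0) holds for every $\psi$. Both (G,ν) and (H,ν) hold with $\nu=0$ in Examples 1 and 2, with $\nu=1-1/\kappa$ for the powers in Example 3, and with $\nu=1$ for $\sinh$. For those powers, use $|\psi(v)-\psi(u)|\ge\frac12|v-u|\,|v|^{\kappa-1}$.

THEOREM 1. *Assume* (A1)–(A3), (A4′,k), (A5) *and* (G,ν), *with either design and either choice of weights in* (1.3). *If $h\le\min\{1,1/(2A)\}$, $r\le\min\{1,2c_1\}$ and $\omega_m(2Ah)\le r/2$, then*

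$$P\{\|m_n-m\|>r\}\le C\,(nh^{1+\gamma}r^2)^{-1/\gamma}. \tag{2.1}$$

*The constant $C$ depends only on $K,k,\nu,c_0,C_1,M,a$. In particular,* (UC) *holds if $h\to0$, $r\to0$, $\omega_m(2Ah)=O(r)$ and* (1.5) *is satisfied.*

REMARK. With $\nu=0$, this improves the finite-moment parts of both theorems of Härdle and Luckhaus. It needs neither their (A6) nor their condition $nh^2/\log n\ge d$. It also removes the extra factor $\log n$ from the finite-moment part of their Remark on integrated weights in the stochastic design.

THEOREM 2. *Let $\psi$ be nondecreasing and satisfy* (H,ν), *and let $0<\beta\le1$. There are constants $c_0,c_1,M$, depending only on $\psi$ and $k$, with the following property. Let $\mathcal F$ be the class of laws of $(X,Y)$ that have a joint density, have $X$ uniform on $I$, and satisfy* (A2), (A3), (A4′,k) *and $\omega_m(\delta)\le\delta^\beta$. Put $r_n^*=n^{-\beta/(2\beta+1+\gamma)}$.*

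(i) *For some $c>0$ and all large $n$, every estimator $T_n$ satisfies*
$$\sup_{P\in\mathcal F}P\{\|T_n-m\|\ge c\,r_n^*\}\ge1/4 .$$

(ii) *For every sequence of estimators $T_n$ and every positive sequence $r_n=o(r_n^*)$, there is a single $P\in\mathcal F$ under which $\|T_n-m\|$ is not $O_p(r_n)$.*

For the remaining results let $\psi(u)=u$ and $k>2$, and fix $\sigma>0$. A *modulus* is a continuous, nondecreasing, subadditive function $\omega$ on $I$ with $\omega(0)=0$. Let $\mathcal P(\omega)$ consist of the laws with $X$ uniform on $I$,
$$\omega_m\le\omega\qquad\text{and}\qquad E|Y-m(X)|^k\le\sigma^k.$$
Fix a sequence $\lambda=\lambda_n$ with

$$\lambda\to\infty,\qquad\lambda=o(\log n). \tag{2.2}$$

We measure an estimator by the accuracy it guarantees with confidence $1-e^{-\lambda}$:

$$R_n(T,\omega)=\inf\Big\{r:\ \sup_{P\in\mathcal P(\omega)}P\{\|T-m\|>r\}\le e^{-\lambda}\Big\}.$$

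Put

$$p=\frac{2k}{k+2},\qquad p'=\frac{p}{p-1}=\frac{2k}{k-2},\qquad\varepsilon=\sigma\sqrt{2\lambda/n}.$$

For $t>0$, let $\rho(\omega,t)$ be the unique $r>0$ with

$$\int_0^1(r-\omega(u))_+^p\,du=t^p .$$

For $\omega(u)=Lu^\beta$ and small $t$,

$$\rho(\omega,t)=L^{1/(p\beta+1)}\big(t^p/B_0\big)^{\beta/(p\beta+1)},\qquad B_0=\int_0^1(1-u^\beta)^p\,du. \tag{2.3}$$

THEOREM 3. *Let $k>2$ and assume* (2.2). *For every modulus $\omega$,*

$$\inf_TR_n(T,\omega)=(1+o(1))\,\rho(\omega,\varepsilon).$$

*If $\omega(u)=Lu^\beta$ with $L>0$ and $0<\beta\le1$, this is attained by the Nadaraya–Watson estimator with kernel* (1.6) *and bandwidth given by $Lh^\beta=\rho(\omega,\varepsilon)$.*

THEOREM 4. *Let $k>2$ and assume* (2.2). *There are estimators $T_n^*$, depending only on $k$, $\sigma$ and $(\lambda_n)$, such that for every modulus $\omega$*

$$R_n(T_n^*,\omega)\le(1+o(1))\,\rho(\omega,2\varepsilon). \tag{2.4}$$

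*Conversely, for all estimators $T_n$ and every modulus $\omega$,*

$$R_n(T_n,0)+R_n(T_n,\omega)\ge(1-o(1))\,\rho(\omega,2\varepsilon). \tag{2.5}$$

REMARK. The class $\mathcal P(0)$ of constant curves is contained in every $\mathcal P(\omega)$. Suppose that an estimator has the optimal rate for some Hölder exponent $\beta'\in(\beta,1]$. By (2.3) and (2.5), at exponent $\beta$ it must exceed the minimax constant by at least the factor
$$2^{2\beta/(2\beta+1+2/k)}.$$
The estimators $T_n^*$ lose exactly this factor, for all $\beta$ and $L$ at once. For Lipschitz curves and $k=6$, for instance, the optimal kernel is $(1-|u|)_+^{1/2}$, the rate is $(\lambda/n)^{3/10}$, and the price of adaptation is $2^{3/5}$.

**3. Proofs.** The letters $c,C$ denote positive constants that may change from line to line. Probabilities are outer probabilities where necessary. Three lemmas are deferred to the Appendix.

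The proof of Theorem 1 does not use a mesh for the errors. It shows that a large error of $m_n$ at any point forces a large ascent of a single random walk with negative drift.

PROOF OF THEOREM 1. We may assume that $nh$ exceeds a large constant, since otherwise (2.1) is trivial.

Choose $0<\delta\le A$ so that $K\ge c$ on an interval of length $\delta$ in each of $[-A,0]$ and $[0,A]$. Let $\mathcal E$ be the event that every subinterval of $I$ of length $\delta h$ contains at least $c'nh$ design points, where $c'>0$ is small. In the fixed design $\mathcal E$ holds. In the stochastic design, Chernoff's bound on a partition into $O(1/h)$ intervals gives
$$P(\mathcal E^c)\le Ch^{-1}e^{-cnh}\le Ch^{-1}(nhr^2)^{-1/\gamma},$$
which is of the form (2.1). On $\mathcal E$, for both kinds of weights and all $x\in I$,

$$\sum_i\alpha_i(x)\ge c,\qquad\text{and}\qquad\alpha_i(x)=0\ \text{ if }\ |X_i-x|>2Ah. \tag{3.1}$$

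Put $Z_i=\psi(N_i-r/2)+c_0r/4$. By (3.1), the bound on $\omega_m$ and the monotonicity of $\psi$, on $\mathcal E$

$$\sum_i\alpha_i(x)\psi(Y_i-m(x)-r)\le\sum_i\alpha_i(x)Z_i-cr. \tag{3.2}$$

Let $\Delta_i=1/n$ for the first weights in (1.3), and $\Delta_i=s_i-s_{i-1}$ for the second. Then $\alpha_i(x)=h^{-1}\Delta_iw_i$, where $w_i=K(u_i)$ for a monotone sequence $u_i$ depending on $x$. Define
$$U=\max_{i\le j}\Big(\sum_{l=i}^j\Delta_lZ_l\Big)_+ .$$
For $t>0$, the set $\{i:w_i>t\}$ is a union of maximal blocks of consecutive indices. With $w_0=0$, the number of blocks integrates over $t$ to $\sum_i(w_i-w_{i-1})_+$. This is at most the total variation $V$ of $K$. Hence, for all $x$,

$$\sum_i\alpha_i(x)Z_i=h^{-1}\int_0^\infty\sum_{i:\,w_i>t}\Delta_iZ_i\,dt\le VU/h. \tag{3.3}$$

To bound $U$, write $E'$ for expectation given the design, and put
$$M_i=1+E'\Psi_i^k,\qquad d_i=-E'Z_i,\qquad e_i=E'\{\psi(N_i)-\psi(N_i-r/2)\}.$$
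By (A2) and (A3), $e_i\ge c_0r/2$. Thus $d_i=e_i-c_0r/4\ge e_i/2\ge c_0r/4$. Condition (G,ν) now gives $E'|Z_i|^\nu\le Cd_i/r$, and monotonicity gives $E'|Z_i|^k\le CM_i$. Since $2=(1-\gamma)\nu+\gamma k$, Hölder's inequality yields
$$v_i:=E'Z_i^2\le C(d_i/r)^{1-\gamma}M_i^\gamma .$$

Take $q=1+1/\gamma$, so that $2\le q\le k$. With this choice the powers of $d_i$ cancel:
$$v_i^{q-1}d_i^{2-q}+E'|Z_i|^q\le Cr^{2-q}M_i .$$
Lemma 1, applied given the design to the variables $\Delta_iZ_i$ with $\Delta_i>0$, shows that
$$P\{U\ge t\}\le Ct^{-q}r^{2-q}\,E\sum_i\Delta_i^qM_i .$$

The last expectation is at most $Cn^{1-q}$. This follows at once from (A4′,k) when $\Delta_i\le C/n$. For integrated weights in the stochastic design, return to the unordered sample. Then $\Delta_i$ is at most the sum of the two gaps adjacent to $X_i$. Given $X_i$, each gap exceeds $u$ with probability at most $e^{-a(n-1)u}$. So $E(\Delta_i^q\mid X_i)\le Cn^{-q}$, while $M_i$ is a function of $X_i$, and the claim follows.

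By (3.2) and (3.3), on $\mathcal E$ the left side of (3.2) is negative for all $x$ unless $U\ge chr/V$. This has probability at most
$$C(hr)^{-q}r^{2-q}n^{1-q}=C(nh^{1+\gamma}r^2)^{-1/\gamma}.$$
The same argument with $Z_i=-\psi(N_i+r/2)+c_0r/4$ makes the sum in (1.2) positive at $\theta=m(x)-r$ for all $x$. When both hold, roots exist and all of them lie within $r$ of $m(x)$. This proves (2.1). To obtain (UC), apply (2.1) to large constant multiples of $r$. □

PROOF OF THEOREM 2. Choose $b>2$ with $\psi(b-2)>0$. Let $W$ be uniform on $[-b,b]$, and put $\Lambda(s)=E\psi(W+s)$. The function $\Lambda$ is odd and absolutely continuous, and almost everywhere on $[-2,2]$

$$\frac{\psi(b-2)}b\le\Lambda'(s)=\frac{\psi(b+s)+\psi(b-s)}{2b}\le\frac{\psi(b+2)}b. \tag{3.4}$$

Outside the intervals specified below, $Y$ given $X=x$ has the law of $W$, so that $m(x)=0$.

Consider an interval $J=[t-h,t+h]\subset I$, a number $0<v\le1$ and a sign $\tau$. Assume that $h/v$ is smaller than a suitable constant. Put
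$$S=(v/h)^{1/(k-\nu)},\qquad\pi=\tfrac12S^{-\nu},$$
and choose $y$ with $\psi(y)=S$. Then $y$ is large. By (H,ν), $(\log\psi)'$ is bounded far out. So on $[y-3,y+3]$ we have $cS\le\psi\le CS$ and $\psi'\le CS^\nu$.

Let $W'$ be uniform on $[y,y+1]$, and put $H(s)=E\psi(W'+s)$. For $x\in J$, let $Y$ have the law of $W$, $W'$ or $-W'$ with probabilities
$$1-\pi,\qquad\pi(1+\vartheta)/2,\qquad\pi(1-\vartheta)/2 .$$
Then $E_x\psi(Y-\theta)=0$ exactly when

$$\vartheta=\frac{2(1-\pi)\pi^{-1}\Lambda(\theta)+H(\theta)-H(-\theta)}{H(\theta)+H(-\theta)}. \tag{3.5}$$

We define $\vartheta=\vartheta(x)$ by (3.5) with
$$\theta=m(x)=\tfrac12\tau\,(h^\beta-|x-t|^\beta).$$
By (3.4) and the bounds on $\psi$ near $y$,
$$|\vartheta|\le CS^{\nu-1}h^\beta\le1/2 .$$

This law satisfies (A2). Each component of $E_x\psi(Y-m(x)+s)$ is nondecreasing in $s$, so (3.4) gives (A3) with $c_1=1$ and $c_0=\psi(b-2)/(2b)$. The contribution of the components $\pm W'$ on $J$ to $E\Psi^k$ is at most $Ch\pi S^k\le Cv$. On the component $W$ we have $\Psi\le\psi(b+2)$.

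Now carry out this construction on disjoint intervals whose numbers $v$ sum to at most one. Then (A4′,k) holds with a fixed $M$. Also $\omega_m(\delta)\le\delta^\beta$, since an increment of $m$ involves at most two bumps. The resulting law therefore belongs to $\mathcal F$.

Reversing the sign $\tau$ on $J$ replaces $\vartheta$ by $-\vartheta$. The $\chi^2$-divergence between the two conditional laws at $x\in J$ is $4\pi\vartheta^2/(1-\vartheta^2)$. So the Kullback–Leibler divergence between the two samples is at most

$$Cnh^{2\beta+1}S^{\nu-2}=Cnh^{2\beta+1+\gamma}v^{-\gamma}. \tag{3.6}$$

If (3.6) is at most $1/2$, so is the total variation distance, by Pinsker's inequality. The two values of $m(t)$ are $\pm h^\beta/2$. Hence, on average over the two signs,

$$P\{|T_n(t)-m(t)|\ge h^\beta/2\}\ge1/4. \tag{3.7}$$

Part (i) follows by taking one interval, with $t=1/2$, $v=1$ and $h$ a small multiple of $n^{-1/(2\beta+1+\gamma)}$.

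For (ii), take $t_j=v_j=2^{-j}$ and $h_j=(jr_{n_j})^{1/\beta}$ for $j\ge1$. Since $r_n=o(r_n^*)$, we can choose $n_1<n_2<\cdots$ so that each $h_j/v_j$ is sufficiently small and at most $1/4$, and so that (3.6) is at most $1/2$ for $(n_j,h_j,v_j)$. The intervals are then disjoint. Choose the signs $\tau_j$ independently and uniformly. By (3.7), for each $j$ the probability
$$P_\tau\{\|T_{n_j}-m\|\ge jr_{n_j}/2\}$$
has mean at least $1/4$. By Fatou's lemma, its upper limit in $j$ is at least $1/4$ for some sequence $\tau$. This law proves (ii). □

For Theorems 3 and 4 we use the following properties of $\rho$. It is nondecreasing in both arguments, $\rho(2\omega,2t)=2\rho(\omega,t)$, and $\rho(\omega,t)\to0$ as $t\to0$. Moreover,

$$\rho(\omega,zt)\le z\rho(\omega,t)\quad(z\ge1),\qquad\rho(\omega_1+\omega_2,t)\le\rho(\omega_1,t)+\rho(\omega_2,t). \tag{3.8}$$

The first inequality follows from $(zr-\omega)_+\ge z(r-\omega)_+$. For the second, put $r_i=\rho(\omega_i,t)$. The intervals $\{\omega_i<r_i\}$ are nested. On the smaller one, say the first, $r_1+r_2-\omega_1-\omega_2\ge r_1-\omega_1$.

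PROOF OF THE LOWER BOUNDS IN THEOREMS 3 AND 4. Fix $0<z<1$. Let $g=g_n\ge0$ satisfy $\|g\|_p=z\varepsilon$ and $\|g\|\to0$, where $\|\cdot\|_p$ is the norm of $L_p(I)$. Put $\sigma'=\sigma-\|g\|$ and
$$s=\sigma'\,(g/\|g\|_p)^{p/k},\qquad\vartheta=g^{p/2}\,\|g\|_p^{p/k}/\sigma' .$$
Since $p/k+p/2=1$, we have $s\vartheta=g$. Also
$$\int s^k=\sigma'^k,\qquad\|\vartheta\|\to0,\qquad n\int\vartheta^2=n\|g\|_p^2/\sigma'^2\sim2z^2\lambda .$$

For $\tau\in\{-1,0,1\}$, let $P_\tau$ make $X$ uniform and $Y=s(X)\zeta$, where $\zeta=\pm1$ and $E(\zeta\mid X)=\tau\vartheta(X)$. Then $m=\tau g$, and Minkowski's inequality gives $E|Y-m(X)|^k\le\sigma^k$.

Under $P_0$, Chebyshev's inequality gives $\sum\vartheta(X_i)\zeta_i=O_p(\lambda^{1/2})$ and $\sum\vartheta(X_i)^2=(2z^2+o_p(1))\lambda$. For $\tau=\pm1$, the log-likelihood ratio of $P_\tau$ to $P_0$ is therefore
$$\sum_i\log(1+\tau\vartheta(X_i)\zeta_i)=-(z^2+o_p(1))\lambda .$$
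So both likelihood ratios exceed $e^{-z\lambda}$ with $P_0$-probability tending to one. For large $n$ and every event $G$, it follows that

$$P_1(G^c)+P_{-1}(G)\ge\tfrac12e^{-z\lambda}>2e^{-\lambda}. \tag{3.9}$$

For Theorem 3, take $g(x)=(r-\omega(x))_+$ with $r=\rho(\omega,z\varepsilon)$. By subadditivity of $\omega$, both $P_{\pm1}$ lie in $\mathcal P(\omega)$. If $R_n(T,\omega)<r$, the event $G=\{T(0)>0\}$ contradicts (3.9). Hence $R_n(T,\omega)\ge r\ge z\rho(\omega,\varepsilon)$, by (3.8).

For (2.5), take $2g=(r-\omega)_+$ with $r=\rho(\omega,2z\varepsilon)$, and replace $Y$ by $Y+g(X)$. This preserves (3.9). Now $P_{-1}\in\mathcal P(0)$ has $m=0$, and $P_1\in\mathcal P(\omega)$ has $m(0)=r$. If $R_n(T,0)<t<r-R_n(T,\omega)$ for some $t$, the event $G=\{T(0)>t\}$ contradicts (3.9). So the two risks sum to at least $r\ge z\rho(\omega,2\varepsilon)$.

Both lower bounds follow on letting $z\uparrow1$. □

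For the upper bounds we invert a multiscale test on the residuals, an idea found in Davies and Kovac (2001) and Dümbgen and Spokoiny (2001). Comparing two smoothness classes in order to adapt goes back to Lepskii (1990); see also the between-class modulus of Cai and Low (2005). The new ingredient is Lemma 2. It shows that, under an unconditional moment bound, the threshold needed for one window serves asymptotically for all locations and scales together.

PROOF OF THE UPPER BOUNDS IN THEOREMS 3 AND 4. A *bin* is a dyadic subinterval of $I$ of length at least $b_n=n^{-(k+1)/(k+2)}$. A *run* is a set of at most $D$ consecutive bins of equal length.

Fix $0<\eta<1/2$, take $D$ from Lemma 3, and put $\varepsilon'=\varepsilon(1+\eta)/(1-\eta)$. Write $\operatorname{ave}_B$ for the average over those $i$ with $X_i\in B$. Let $\mathcal C$ be the set of continuous functions $\mu$ on $I$ such that

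$$\Big(\sum_{B\in R}|B|\,\big|\operatorname{ave}_B(Y_i-\mu(X_i))\big|^p\Big)^{1/p}<\varepsilon'\qquad\text{for every run }R. \tag{3.10}$$

If some bin contains no design point, let $\mathcal C$ be empty. By Lemma 2(a) and (b), $P\{m\in\mathcal C\}\ge1-e^{-\lambda}$ for all $n$ beyond a threshold that does not depend on $P$ or $\omega$.

The next two estimators are set to zero when the sets defining them are empty. They are measurable, because (3.10) is an open condition and their envelopes can be taken over countable dense subsets.

*Known modulus.* By Lemma 3, for large $n$ any two members of $\{\mu\in\mathcal C:\omega_\mu\le\omega\}$ differ by at most
$$(1+\eta)\rho(2\omega,2\varepsilon')=2(1+\eta)\rho(\omega,\varepsilon').$$
Let $T$ be the midpoint of the upper and lower envelopes of this set. Then $\|T-m\|\le(1+\eta)\rho(\omega,\varepsilon')$ whenever $m\in\mathcal C$.

*Unknown modulus.* Put $r(\mu)=(1+\eta)\rho(\omega_\mu,2\varepsilon')$ and $\mathcal C_1=\{\mu\in\mathcal C:r(\mu)\le1\}$. Define
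$$T^*(x)=\inf_{\mu\in\mathcal C_1}\{\mu(x)+r(\mu)\}.$$
For large $n$ we have $r(m)\le1$ throughout $\mathcal P(\omega)$. If also $m\in\mathcal C$, then $T^*\le m+r(m)$. By Lemma 3 and (3.8), every $\mu\in\mathcal C_1$ satisfies $\|\mu-m\|\le r(\mu)+r(m)$. Hence $T^*\ge m-r(m)$ as well, and
$$\|T^*-m\|\le(1+\eta)\rho(\omega,2\varepsilon').$$

Now use (3.8) and let $\eta$ tend to zero sufficiently slowly with $n$. This proves (2.4) and the first assertion of Theorem 3.

*The kernel* (1.6). Let $r=\rho(\omega,\varepsilon)=Lh^\beta$, so that $B_0r^ph=\varepsilon^p$. For $x\in I$ put
$$g_x(u)=(r-L|u-x|^\beta)_+,\qquad w_x=g_x^{p-1},\qquad Q_x=\int_Ig_x^p .$$
Then $Q_x\ge\varepsilon^p$ for large $n$. Since $p-1=(k-2)/(k+2)$, the Nadaraya–Watson weights are proportional to $w_x(X_i)$.

Fix $s>0$. On the support of $w_x$ we have $m(u)-m(x)\le r-g_x(u)$ and $g_x\le r$. Therefore

$$\frac1n\sum_iw_x(X_i)\{Y_i-m(x)-(1+s)r\}\le\frac1n\sum_iw_x(X_i)N_i-\frac{1+s}n\sum_ig_x(X_i)^p. \tag{3.11}$$

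For a small fixed $\delta$, use bins of length $b\in(\delta h/2,\delta h]$. They exist for large $n$, because $h\ge c\varepsilon^p$ and $\varepsilon^p/b_n\to\infty$. Work on the event of Lemma 2 with $D\ge4/\delta+2$.

Let $\underline w$ equal the infimum of $w_x$ on each bin. By Hölder's inequality and Lemma 2(b),
$$\Big|\frac1n\sum_i\underline w(X_i)N_i\Big|\le(1+\eta)\varepsilon\,\|w_x\|_{p'}\le(1+\eta)Q_x .$$

Within a bin, the upper level sets of $w_x-\underline w$ are intervals. The oscillations of $w_x$ over the bins sum to at most $2r^{p-1}$. Integrating Lemma 2(c) over the levels gives
$$\Big|\frac1n\sum_i(w_x-\underline w)(X_i)N_i\Big|\le8r^{p-1}\varepsilon\,b^{1/p'}\le C\delta^{1/p'}Q_x .$$

Finally, Lemma 2(a) and a lower Riemann sum give
$$\frac1n\sum_ig_x(X_i)^p\ge(1-\eta)(Q_x-2br^p)\ge(1-\eta)(1-C\delta)Q_x .$$

If $\eta$ and $\delta$ are small in terms of $s$, then (3.11) is negative for every $x$. Thus $m_n\le m+(1+s)r$ on $I$, and the lower inequality follows in the same way. Since $s$ is arbitrary, the proof is complete. □

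## APPENDIX

The first lemma bounds the largest ascent of a random walk whose steps are not identically distributed. The use of powers of the reflected walk comes from queueing theory; compare Kiefer and Wolfowitz (1956).

LEMMA 1. *Let $q\ge2$. Let $Z_1,\dots,Z_n$ be independent, with $EZ_i=-d_i<0$, $EZ_i^2=v_i$ and $E|Z_i|^q<\infty$. Then for $t>0$,*
$$P\Big\{\max_{i\le j}\sum_{l=i}^jZ_l\ge t\Big\}\le C_q\,t^{-q}\sum_i\big(v_i^{q-1}d_i^{2-q}+E|Z_i|^q\big).$$

PROOF. Let $U_0=0$ and $U_j=(U_{j-1}+Z_j)_+$. The event in question is $\{\max_jU_j\ge t\}$. For $u\ge0$, Taylor's formula gives
$$E(u+Z_j)_+^q\le u^q-qd_ju^{q-1}+Cv_ju^{q-2}+CE|Z_j|^q .$$
The two middle terms have a nonpositive sum if $u\ge Cv_j/(qd_j)$. Otherwise their sum is at most $C'v_j^{q-1}d_j^{2-q}$. Hence
$$U_j^q-C_q\sum_{i\le j}\big(v_i^{q-1}d_i^{2-q}+E|Z_i|^q\big)$$
is a supermartingale. Stop it when $U_j$ first reaches $t$, or at time $n$. □

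For an interval $J$, write $S(J)=n^{-1}\sum_iN_i1\{X_i\in J\}$.

LEMMA 2. *Let $k>2$, assume* (2.2), *and fix $D$ and $0<\eta<1$. The following holds for all large $n$, uniformly over laws with $X$ uniform, $E(N\mid X)=0$ and $E|N|^k\le\sigma^k$. With probability at least $1-e^{-\lambda}$:*

(a) *every bin $B$ contains between $(1-\eta)n|B|$ and $(1+\eta)n|B|$ design points;*

(b) *$\big(\sum_{B\in R}|B|^{1-p}|S(B)|^p\big)^{1/p}<(1+\eta)\varepsilon$ for every run $R$;*

(c) *$|S(J)|\le4\varepsilon|B|^{1/p'}$ for every bin $B$ and every interval $J\subset B$.*

PROOF. Take $\sigma=1$. There are at most $2n$ bins, and $nb_n=n^{1/(k+2)}$. By Chernoff's bound, (a) fails with probability $o(e^{-\lambda})$.

*Step 1: summation over scales.* Let $v(x)=E_xN^2$, so that $\int v^{k/2}\le1$. Let $\bar v_B$ be the mean of $v$ on $B$, and put
$$a_B=|B|\,\bar v_B^{k/2}\le\int_Bv^{k/2}.$$
We claim that

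$$\sum_Ba_B^2\le C, \tag{A.1}$$

where the sum is over the bins of all lengths. This is a dyadic form of Duren's (1969) embedding theorem, and we include a proof.

Let $v^*$ be the dyadic maximal function of $v$. For $x\in B$ we have $\bar v_B^{k/2}\le\min\{v^*(x)^{k/2},1/|B|\}$. Summing two geometric series gives
$$\sum_{B\ni x}|B|\,\bar v_B^k\le4v^*(x)^{k/2}.$$
The integral of the left side is $\sum_Ba_B^2$. Since $k/2>1$, Doob's maximal inequality proves (A.1).

For a run $R$, put $u_R=\sum_{B\in R}a_B$. Then $u_R\le1$. Each bin belongs to at most $D^2$ runs, so $\sum_Ru_R^2\le CD^3$.

*Step 2: truncation.* Put $\xi=1/(2p'(k+2))$ and $t=n^{1/k+\xi}$. Since $1/p'+1/k=1/2$,
$$b_n^{-1/p'}\,t/n=n^{-1/2-\xi}.$$
Let $N_i'$ be $N_i1\{|N_i|\le t\}$ minus its conditional mean given $X_i$. By Markov's inequality, outside an event of probability at most $2n^{-k\xi}=o(e^{-\lambda})$,
$$\max_i|N_i|\le t\qquad\text{and}\qquad\sum_iE(|N_i|^k\mid X_i)\le t^k .$$
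In that case $|N_i-N_i'|\le t^{1-k}E(|N_i|^k\mid X_i)$, and so $\sum_i|N_i-N_i'|\le t$. For any function $w$ with $|w|\le b_n^{-1/p'}$, replacing $N_i$ by $N_i'$ therefore changes $n^{-1}\sum_i w(X_i)N_i$ by at most $n^{-1/2-\xi}=o(\varepsilon)$.

*Step 3: one test function.* Choose $z>1$ with $z^3<1+\eta$. For a run $R$, let
$$w=\sum_{B\in R}c_B|B|^{-1/p'}1_B,\qquad\sum_B|c_B|^{p'}\le1 .$$
The variables $n^{-1}w(X_i)N_i'$ are independent, centred and bounded by $2n^{-1/2-\xi}$. By Hölder's inequality, their variances sum to at most
$$n^{-1}\int w^2v=n^{-1}\sum_{B\in R}c_B^2\,a_B^{2/k}\le n^{-1}u_R^{2/k}.$$

Given the design, their partial sums in the order of the $X_i$ form a martingale. Apply Doob's inequality to its exponential, integrate over the design, and use Bernstein's bound for the moment generating function of the full sum. With $\delta_n=n^{-\xi/2}$ and $n$ large, the probability that some partial sum reaches $z\varepsilon$ is at most

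$$\exp\Big(-\frac{z^2\lambda}{u_R^{2/k}+\delta_n}\Big)\le e^{-z\lambda}\exp\Big(-\frac1{u_R^{2/k}+\delta_n}\Big)\le e^{-z\lambda}\big(Cu_R^2+e^{-1/(2\delta_n)}\big). \tag{A.2}$$

The first inequality uses $u_R\le1$ and $\lambda\to\infty$.

*Step 4: all test functions.* In each dimension $d\le D$, choose a finite subset $\mathcal N_d$ of the unit ball of $\ell_{p'}^d$ such that $\|y\|_{\ell_p}\le z\max_{c\in\mathcal N_d}\langle c,y\rangle$ for all $y$. Take $\mathcal N_1=\{-1,1\}$.

Sum (A.2) over these vectors and over the at most $2Dn$ runs. By Step 1 the total is $O(e^{-z\lambda})=o(e^{-\lambda})$. Outside the exceptional events, the left side of (b) is at most $(z^2+o(1))\varepsilon$, which proves (b). A subinterval of a bin is a difference of two initial segments. So the runs consisting of one bin give (c), with the constant $2z+o(1)<4$. □

The last lemma is deterministic.

LEMMA 3. *For $0<\eta<1/2$ there is $D=D(\eta,k)$ such that the following holds for all large $n$. Let $\mu_1,\mu_2\in\mathcal C$, and let $\Omega$ be any modulus with $\omega_{\mu_1-\mu_2}\le\Omega$ and $r:=\rho(\Omega,2\varepsilon')\le2$. Then $\|\mu_1-\mu_2\|\le(1+\eta)r$.*

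PROOF. Put $f=\mu_1-\mu_2$ and $t=2\varepsilon'$. By (3.10) and the triangle inequality,

$$\sum_{B\in R}|B|\,|\operatorname{ave}_Bf(X_i)|^p\le t^p\qquad\text{for every run }R. \tag{A.3}$$

Suppose that $f(x_0)>(1+\eta)r$. The case of the opposite sign is the same.

Let $\ell=(t/r)^p$, and let $h_0$ be the length of $\{u\in I:\Omega(u)<r\}$. The definition of $r$ gives $\ell\le h_0\le1$. Put
$$h=\min\{h_0,(2/\eta)^p\ell\},\qquad F(u)=\{(1+\eta)r-\Omega(u)\}\,1\{u<h\}.$$
If $h=h_0$, then $\int_0^1F^p\ge t^p+\eta^pr^ph_0$. Otherwise $\int_0^1F^p\ge\eta^pr^ph=2^pt^p$. In both cases $\int_0^1F^p\ge(1+\eta^p)t^p$.

The function $\phi(x)=F(|x-x_0|)^p$ is unimodal and bounded by $(2r)^p$. Also $\int_I\phi\ge\int_0^1F^p$, because $F$ is nonincreasing and $\{x\in I:|x-x_0|<u\}$ has length at least $u$ for $u\le1$.

Let $\delta=\eta^p2^{-p-2}$, and choose a dyadic length $b\in(\delta\ell/2,\delta\ell]$. Since $r\le2$, we have $\ell\ge\varepsilon^p$. So $b\ge b_n$ for all $n$ beyond a threshold that does not depend on $\Omega$. The lower Riemann sum of $\phi$ over the bins of length $b$ is at least
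$$(1+\eta^p)t^p-2b(2r)^p\ge(1+\eta^p/2)\,t^p .$$

The bins on which $\inf\phi>0$ are consecutive, and there are at most $2h/b\le4(2/\eta)^p/\delta$ of them. Take $D$ at least this large, so that they form a run. On these bins $f\ge\phi^{1/p}$, which contradicts (A.3). □
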